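\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\dB}{\overleftarrow{dB}}
\newcommand{\HH}{\mathbb{H}^2}
\newcommand{\MM}{\mathfrak{M}^2}
\newcommand{\M}{\mathfrak{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Aone}{$(\mathbf{A}_1)$}
\newcommand{\Alip}{$(\mathbf{A}_1^{\mathrm{Lip}})$}
\newcommand{\Atwo}{$(\mathbf{A}_2)$}

\begin{document}

\begin{center}
{\large\bf Sharp existence and uniqueness conditions for monotone McKean-Vlasov forward-backward doubly stochastic differential equations}

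\medskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study fully coupled McKean-Vlasov forward-backward doubly stochastic differential equations (MV-FBDSDEs) in a separable Hilbert space, under a monotonicity condition in which each unknown has its own constant. We determine exactly which constants guarantee uniqueness for Lipschitz coefficients, and which guarantee existence for continuous coefficients of linear growth. The two criteria are sufficient in every dimension. They are necessary when the state space has dimension at least four and at least two, respectively. In particular, the usual smallness condition on the two noise coefficients is superfluous when monotonicity is strong in both martingale integrands, and it is never needed for more than one of the two coefficients. We also show that the constant $1/2$ in the theorem of Al-Hussein, Ninouh and Gherbal cannot be raised in general. For Lipschitz, differentiable coefficients that meet the existence criterion, we derive a necessary condition for optimal controls.
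\end{abstract}

\noindent\textbf{MSC 2020:} 60H10, 47H05, 93E20.

\noindent\textbf{Keywords:} Existence, forward-backward doubly SDEs, Hilbert space, maximal monotone operator, maximum principle, McKean-Vlasov, monotonicity condition, uniqueness.

\section{Introduction}

Backward doubly stochastic differential equations go back to Pardoux and Peng \cite{PP}, who used them to represent solutions of stochastic PDEs. Their theory rests on a smallness condition: the coefficient of the backward noise must be a contraction in the martingale integrand.

Control problems for these equations lead to coupled forward-backward systems. Peng and Shi \cite{PS} solved such systems by adapting the monotonicity conditions and the continuation method of \cite{HP,PW,Yo}. Components of different dimensions were treated by Zhu, Shi and Gong \cite{ZSG}, and jumps by Al-Hussein and Gherbal \cite{AG}.

For coefficients that depend on the law of the solution, Song and Wang \cite{SW} proved well-posedness in finite dimensions. Al-Hussein, Ninouh and Gherbal \cite{ANG} did so in Hilbert spaces for the system
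\begin{equation}\label{sys}
\left\{\begin{aligned}
dy_t&=f(t,v_t,\PP_{v_t})\,dt+g(t,v_t,\PP_{v_t})\,dW_t-z_t\,\dB_t,\\
dY_t&=F(t,v_t,\PP_{v_t})\,dt+G(t,v_t,\PP_{v_t})\,\dB_t+Z_t\,dW_t,\\
y_0&=x,\qquad Y_T=h(y_T,\PP_{y_T}),
\end{aligned}\right.
\end{equation}
where $v=(y,Y,z,Z)$. Their theorem is the closest to ours. It requires Lipschitz coefficients and a smallness condition $\gamma<1/2$ on both $g$ and $G$, recalled in \eqref{gamma}. It also requires strong monotonicity either in $(Y,Z)$, or in $(y,z)$ and $y_T$.

More is known without the backward noise. Hu \cite{Hu} treated monotone continuous coefficients, and Ahuja, Ren and Yang \cite{ARY} treated monotone functionals of random variables. Recent mean-field results include those of Tian and Yu \cite{TY} under domination-monotonicity conditions and of Feng and Garry \cite{FG} with jumps. The smallness condition does not arise in that setting.

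This paper has two aims. The first is to find the exact range of validity of the monotonicity approach to \eqref{sys}. We attach separate monotonicity constants $\theta_y,\theta_Y,\theta_z,\theta_Z,\alpha,\beta\ge0$ to $y,Y,z,Z,y_T,Y_T$. We let $\rho$ bound the dependence of $g$ on $z$ \emph{or} that of $G$ on $Z$. For continuous coefficients of linear growth, we prove that a solution exists if
\begin{equation}\tag{E}\label{E}
(\theta_Z+\beta\theta_z)(\theta_y+\theta_Y)+\alpha\theta_z>0
\quad\text{and}\quad
\big[\,\theta_z\theta_Z>0\ \text{ or }\ \rho<1\,\big].
\end{equation}
For Lipschitz coefficients, we prove uniqueness under the weaker condition
\begin{equation}\tag{U}\label{U}
\theta_y+\theta_Y+\alpha\theta_z>0
\quad\text{and}\quad
\big[\,(\theta_y+\theta_z)(\theta_Y+\theta_Z)>0\ \text{ or }\ \rho<1\,\big].
\end{equation}
Neither condition can be weakened. Every admissible choice of constants violating \eqref{E} admits an affine system without solutions, in each dimension at least two. Every admissible choice violating \eqref{U} admits a linear system with infinitely many solutions, in each dimension at least four. These statements concern the class of systems defined by the constants; a particular system may be well posed for other reasons. We also prove that the theorem of \cite{ANG} fails for every $\gamma>1/2$. The endpoint $\gamma=1/2$ of that formulation is not decided here.

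The second aim is to apply these results to optimal control. For Lipschitz, differentiable coefficients satisfying \eqref{E}, we obtain a necessary condition for optimality. It complements the sufficient condition proved in \cite{ANG} for $\gamma<1/6$.

The proofs use the observation that monotonicity transfers a bound on one noise coefficient to the other (Lemma~\ref{transfer}). We then combine the energy identities for $|y|^2$, $|Y|^2$ and their cross term, in the spirit of Yong's bridges \cite{Yo}. Existence is obtained from Minty's theorem. Monotone operators were used earlier for backward doubly stochastic evolution equations by Qiu and Tang \cite{QT}, and for mean-field forward-backward SDEs by Meynard \cite{Me}.

Section~\ref{s2} contains the notation and the assumptions. Section~\ref{s3} treats uniqueness, then existence, and ends with an example and the counterexamples. Section~\ref{s4} is devoted to the control problem.

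\section{Notation and Formulation of the Problem}\label{s2}

Let $T>0$, and let $H,E_1,E_2$ be nonzero real separable Hilbert spaces. On a complete probability space, let $W$ and $B$ be independent cylindrical Wiener processes on $E_1$ and $E_2$. Put $\F_t=\F^W_t\vee\F^B_{t,T}$, completed, where $\F^B_{t,T}$ is generated by the increments of $B$ on $[t,T]$. The integral $\dB$ is the backward It\^o integral. With $L_2$ denoting Hilbert-Schmidt operators, set
\[
\HH=H\times H\times L_2(E_2,H)\times L_2(E_1,H).
\]

For a separable Hilbert space $V$ with norm $|\cdot|$, let $L^2_t(V)=L^2(\Omega,\F_t;V)$. \emph{The symbols $\|\cdot\|$ and $\ip\cdot\cdot$ refer to $L^2(\Omega)$}, so they include the expectation. Let $\MM(V)$ be the Hilbert space of jointly measurable processes with $X_t\in L^2_t(V)$ for a.e.\ $t$ and $\|X\|_\M^2=\int_0^T\|X_t\|^2dt<\infty$. We abbreviate $\MM=\MM(\HH)$.

The coefficients of \eqref{sys} may be random. They enter only through the maps
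\[
A_t(v)=(F_t,f_t,G_t,g_t)(v):=(F,f,G,g)(t,v,\PP_v),\qquad h(y):=h(y,\PP_y).
\]
We therefore allow arbitrary maps $A_t:L^2_t(\HH)\to L^2_t(\HH)$ and $h:L^2_T(H)\to L^2_T(H)$ such that $t\mapsto A_t(v_t)$ has a jointly measurable version for each $v\in\MM$. Conditions on $A_t$ are imposed for a.e.\ $t$. The initial value $x$ is any element of $L^2_0(H)$.

\begin{definition}
A process $v=(y,Y,z,Z)\in\MM$ has \emph{characteristics} $\Gamma=(\psi,\varphi,\kappa,\phi)\in\MM$ if $y$ and $Y$ are continuous, $y_t,Y_t\in L^2_t(H)$ for all $t$, and
\[
dy_t=\varphi_t\,dt+\phi_t\,dW_t-z_t\,\dB_t,\qquad dY_t=\psi_t\,dt+\kappa_t\,\dB_t+Z_t\,dW_t .
\]
It is a \emph{solution} of \eqref{sys} if moreover $\Gamma_t=A_t(v_t)$, $y_0=x$ and $Y_T=h(y_T)$. We then say that $v$ solves $(A,h,x)$.
\end{definition}

In the assumptions, $C\ge1$ and $\rho\ge0$ are constants, and $\Delta$ denotes the difference between two arguments or between the corresponding values.

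\medskip
\noindent\Aone\ (\textbf{Continuity and growth}) The maps $A_t$ and $h$ are continuous. There are $\ell_*\ge0$ and a nonnegative $\ell\in L^2(0,T)$ such that
\[
\|A_t(v)\|\le\ell_t+C\|v\|,\qquad \|h(y)\|\le\ell_*+C\|y\|,
\]
and \emph{at least one} of the following holds for all $t,v$:
\begin{align}
\|g_t(v)\|&\le\ell_t+\rho\|z\|+C\|(y,Y,Z)\|,\label{gb}\\
\|G_t(v)\|&\le\ell_t+\rho\|Z\|+C\|(y,Y,z)\|.\label{Gb}
\end{align}

\noindent\Alip\ (\textbf{Lipschitz version}) The maps $A_t$ and $h$ are $C$-Lipschitz and $A_\cdot(0)\in\MM$. Either every $g_t$ is $\rho$-Lipschitz in $z$, or every $G_t$ is $\rho$-Lipschitz in $Z$.

\medskip
\noindent\Atwo\ (\textbf{Monotonicity}) There are constants $\theta_y,\theta_Y,\theta_z,\theta_Z,\alpha,\beta\ge0$ such that
\begin{align*}
\ip{\Delta A_t}{\Delta v}&\le-\theta_y\|\Delta y\|^2-\theta_Y\|\Delta Y\|^2-\theta_z\|\Delta z\|^2-\theta_Z\|\Delta Z\|^2,\\
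\ip{\Delta h}{\Delta y}&\ge\alpha\|\Delta y\|^2+\beta\|\Delta h\|^2 .
\end{align*}

\begin{remark}\label{rem}
(i) \Alip\ implies \Aone\ with $\ell_t=\|A_t(0)\|$ and $\ell_*=\|h(0)\|$. Neither assumption contains a smallness condition, since $\rho=C$ is always possible.

(ii) By the Cauchy-Schwarz inequality, \Atwo\ forces $4\alpha\beta\le1$. Nonnegative constants with this property are called \emph{admissible}. If $h$ is a fixed random variable, one may take $\alpha=0$ and $\beta=1$.

(iii) In \cite{ANG} the coefficients are square integrable at the origin and pointwise Lipschitz in $(v,\mu)$, for the $2$-Wasserstein distance $\bar w_2$. In addition, for some $\gamma<1/2$,
\begin{equation}\label{gamma}
\begin{aligned}
|\Delta g|^2&\le C|\Delta(y,Y,Z)|^2+\gamma\big(|\Delta z|^2+\bar w_2^2(\mu^1,\mu^2)\big),\\
|\Delta G|^2&\le C|\Delta(y,Y,z)|^2+\gamma\big(|\Delta Z|^2+\bar w_2^2(\mu^1,\mu^2)\big).
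\end{aligned}
\end{equation}
Finally, \Atwo\ is assumed with $\theta_y=\theta_z=\theta_1$, $\theta_Y=\theta_Z=\theta_2$ and $\beta=0$, where $\theta_2>0$ or $\alpha\theta_1>0$. Since $\bar w_2(\PP_{v^1},\PP_{v^2})\le\|\Delta v\|$, these hypotheses give \Alip\ with $\rho=\sqrt{2\gamma}<1$, as well as \eqref{E} and \eqref{U}. Theorems~\ref{uniq} and~\ref{exist} therefore contain the existence and uniqueness theorems of \cite{ANG}.
\end{remark}

\section{Existence and Uniqueness Theorems}\label{s3}

\subsection{Uniqueness of Solutions}

\begin{theorem}\label{uniq}
Under \Alip, \Atwo\ and \eqref{U}, system \eqref{sys} has at most one solution. If $\theta_y\theta_Y>0$, then \Aone\ may replace \Alip.
\end{theorem}

For $\theta_1\theta_2>0$, it was already noted in \cite{ANG} that uniqueness needs no smallness. We deduce the theorem from an a priori estimate that will also give existence. We start with the stochastic calculus.

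\begin{proposition}\label{calc}
{\rm(i)} Let $c\in\mathbb R$, $(\psi,\varphi,\kappa,\phi)\in\MM$, $\xi\in L^2_T(H)$ and $x\in L^2_0(H)$. The equations
\begin{align*}
dY_t&=(cY_t+\psi_t)\,dt+\kappa_t\,\dB_t+Z_t\,dW_t,& Y_T&=\xi,\\
dy_t&=(cy_t+\varphi_t)\,dt+\phi_t\,dW_t-z_t\,\dB_t,& y_0&=x
\end{align*}
have unique solutions $(Y,Z)$ and $(y,z)$.

{\rm(ii)} If $v$ has characteristics $\Gamma=(\psi,\varphi,\kappa,\phi)$, then, in the sense of absolutely continuous functions,
\begin{gather*}
\frac d{dt}\|y_t\|^2=2\ip{y_t}{\varphi_t}+\|\phi_t\|^2-\|z_t\|^2,\qquad
\frac d{dt}\|Y_t\|^2=2\ip{Y_t}{\psi_t}+\|Z_t\|^2-\|\kappa_t\|^2,\\
\frac d{dt}\ip{y_t}{Y_t}=\ip{\Gamma_t}{v_t}.
\end{gather*}

{\rm(iii)} In {\rm(ii)}, $y\equiv0$ implies $z=0$, and $Y\equiv0$ implies $Z=0$.
\end{proposition}

\begin{proof}
The forward equation in (i) is the time reversal of the backward one, and the factor $e^{-ct}$ removes $c$. For finite-dimensional $H,E_1,E_2$, statements (i) and (ii) are Theorem~1.1 and Lemma~1.3 of \cite{PP}.

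In general, project the data of the backward equation onto the first $k$ coordinates, and condition them on the first $k$ coordinates of $W$ and $B$. These data converge in $L^2$. By the finite-dimensional case of (ii), the solutions are Cauchy for the norm $\sup_t\|Y_t\|+\|Z\|_\M$, and their limit is a solution. The difference of two solutions satisfies $Y_t=-\int_t^TZ\,dW$. Conditioning on $\F^W_t\vee\F^B_{0,T}$ shows that it vanishes. In (ii), the pair $(y,Y)$ solves a backward equation of this type in $H\times H$, so the identities follow from the same approximation.

For (iii), put $\F_I=\F^W_r\vee\F^B_{s,T}$ for each dyadic subinterval $I=(r,s]$ of $[0,T]$. These $\sigma$-fields increase to $\F_t$ as $I$ shrinks to $t$. Averaging over $I$ and conditioning on $\F_I$, we see that dyadic step processes with $\F_I$-measurable values on each $I$ are dense in $\MM$. Along the dyadic partitions,
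\[
\sum_I\Big\|\int_I\phi\,dW-\int_Iz\,\dB\Big\|^2\longrightarrow\|\phi\|_\M^2+\|z\|_\M^2 .
\]
For step processes this follows from independence, and the It\^o isometries extend it to all $\phi,z$. If $y\equiv0$, the sum equals $\sum_I\|\int_I\varphi\,dt\|^2$, which tends to $0$. The argument for $Y$ is the same.
\end{proof}

For $v\in L^2_t(\HH)$, define
\[
D_t(v)=-\ip{A_t(v)-A_t(0)}{v}\ge0,\qquad n_t(v)=D_t(v)+\ell_t\|v\|+\ell_t^2 .
\]
The next lemma explains why one of \eqref{gb} and \eqref{Gb} is enough.

\begin{lemma}\label{transfer}
Under \Aone\ and \Atwo, both of the following hold:
\begin{align*}
\|g_t(v)\|&\le\rho\|z\|+C\|(y,Y,Z)\|+5\sqrt{Cn_t(v)},\\
\|G_t(v)\|&\le\rho\|Z\|+C\|(y,Y,z)\|+5\sqrt{Cn_t(v)}.
\end{align*}
\end{lemma}

\begin{proof}
By symmetry we may assume \eqref{Gb}, which gives the second bound. Let $\tau>0$ and $e=(0,0,0,\zeta)\in L^2_t(\HH)$ with $\|\zeta\|=1$. The inequality $\ip{A_t(v)-A_t(-\tau e)}{v+\tau e}\le0$ reads
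\[
\tau\ip{g_t(v)}{\zeta}\le D_t(v)-\ip{A_t(0)}{v}+\ip{A_t(-\tau e)}{v}+\tau\ip{A_t(-\tau e)}{e}.
\]
The component of $A_t$ paired with $z$ is $G_t$. Hence
\[
\ip{A_t(-\tau e)}{v}\le(\ell_t+\rho\tau)\|z\|+(\ell_t+C\tau)\|(y,Y,Z)\|.
\]
Dividing by $\tau$, we obtain
\[
\ip{g_t(v)}{\zeta}\le\rho\|z\|+C\|(y,Y,Z)\|+\ell_t+C\tau+3n_t(v)/\tau .
\]
Take the infimum over $\tau$ and the supremum over $\zeta$, and use $1+2\sqrt3<5$.
\end{proof}

\begin{lemma}\label{real}
Let $a,b\ge0$ be absolutely continuous and $p,n\ge0$ be integrable on $[0,T]$. Suppose that, for some $\delta,L>0$ and $N\ge0$,
\begin{gather}
a'+\delta p\le L(a+b+n),\qquad |b'|\le L(a+b+p+n),\label{diff}\\
a(0)+\int_0^Tn\le N,\qquad b(T)\le L\big(a(T)+N\big).\label{ends}
\end{gather}
Then, with $K$ depending only on $\delta,L,T$,
\[
\sup(a+b)+\int_0^Tp\le K\Big(N+\min\Big\{b(0),\int_0^Tb,\int_0^Ta\Big\}\Big).
\]
\end{lemma}

\begin{proof}
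In this proof $\lesssim$ hides constants depending on $\delta,L,T$. With $m=(L+1)/\delta$ we have $(ma+b)'+p\lesssim a+b+n$. Gronwall's inequality gives the bound with $b(0)$.

Gronwall's inequality applied to the first part of \eqref{diff} gives $\sup a+\int p\lesssim N+\int b$. Then $\sup b\le T^{-1}\int b+\int|b'|\lesssim N+\int b$. This is the bound with $\int b$.

Finally, put $N'=N+\int_0^Ta$ and $\bar b(t)=\int_t^Tb$. Integrating the first part of \eqref{diff} over $[t,T]$ gives $a(T)+\int_t^Tp\lesssim a(t)+\bar b(t)+N'$. Therefore
\[
b(t)\le b(T)+\int_t^T|b'|\lesssim a(t)+\bar b(t)+N'.
\]
Integrating again, $\bar b(t)\lesssim N'+\int_t^T\bar b$. Thus $\int_0^Tb\lesssim N'$, and the previous bound applies.
\end{proof}

From now on, $K$ and the constants hidden in $\lesssim$ depend only on $C,\rho,T$ and the constants in \Atwo. Put
\[
[v]^2=\sup_{t\le T}\big(\|y_t\|^2+\|Y_t\|^2\big)+\|z\|_\M^2+\|Z\|_\M^2 .
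\]

\begin{proposition}\label{apriori}
Under \Aone, \Atwo\ and \eqref{E}, every solution of \eqref{sys} satisfies
\[
[v]\le K\Lambda,\qquad\text{where }\ \Lambda^2=\|x\|^2+\ell_*^2+\int_0^T\ell_t^2\,dt .
\]
\end{proposition}

\begin{proof}
Let $a,b,p,q,n$ denote the functions $\|y_t\|^2,\|Y_t\|^2,\|z_t\|^2,\|Z_t\|^2,n_t(v_t)$. Set
\[
D_*=\ip{h(y_T)-h(0)}{y_T},\qquad N_0=\|x\|^2+\ell_*^2+D_*+\int_0^Tn .
\]
By Proposition~\ref{calc}(ii), $[v]$ is finite and
\[
D_*+\int_0^TD_t(v_t)\,dt=\ip{x}{Y_0}-\ip{h(0)}{y_T}+\int_0^T\ip{A_t(0)}{v_t}\,dt .
\]
Hence $N_0\lesssim\Lambda^2+\Lambda[v]$, and it suffices to prove $[v]^2\lesssim N_0$. Assumption \Atwo\ gives
\begin{equation}\label{obs}
\theta_ya+\theta_Yb+\theta_zp+\theta_Zq\le n,\qquad \alpha\,a(T)+\beta\|Y_T-h(0)\|^2\le N_0,
\end{equation}
and linear growth gives
\begin{equation}\label{crude}
|a'|+|b'|\lesssim a+b+p+q+n .
\end{equation}
By \eqref{E}, one of the following two cases occurs.

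\smallskip
\textbf{Case 1:} $\theta_Z>0$ and $\theta_y+\theta_Y>0$. Here $q\lesssim n$, so \eqref{crude} gives the second part of \eqref{diff}. If $\theta_z>0$, then $p\lesssim n$, and \eqref{crude} also gives the first part, with $\delta=1$. Otherwise $\rho<1$, and Proposition~\ref{calc}(ii) and Lemma~\ref{transfer} yield
\[
a'\le-(1-\rho^2)p+K\sqrt{p}\,\sqrt{a+b+n}+K(a+b+n).
\]
Young's inequality then gives the first part of \eqref{diff} with $\delta=(1-\rho^2)/2$. The growth of $h$ gives \eqref{ends} with $N=N_0$. By \eqref{obs}, $\min\{\int a,\int b\}\lesssim N_0$. Lemma~\ref{real} and $q\lesssim n$ now give $[v]^2\lesssim N_0$.

\smallskip
\textbf{Case 2:} $\theta_z>0$, and $\alpha>0$ or $\beta(\theta_y+\theta_Y)>0$. Here $p\lesssim n$, and $\theta_Z>0$ or $\rho<1$. The same reasoning, with the bound on $G$ from Lemma~\ref{transfer}, gives
\[
-b'+\delta q\lesssim a+b+n,\qquad |a'|\lesssim a+b+q+n .
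\]
Also $b(T)\lesssim N_0$. This follows from \eqref{obs} if $\beta>0$, and from \eqref{obs} and the growth of $h$ if $\alpha>0$. Since $a(0)\le N_0$, Lemma~\ref{real} applies to the time reversals of $(b,a,q,n)$ in place of $(a,b,p,n)$. It gives
\[
[v]^2\lesssim N_0+\min\Big\{a(T),\int_0^Ta,\int_0^Tb\Big\}.
\]
The minimum is $\lesssim N_0$ by \eqref{obs}, because $\alpha+\theta_y+\theta_Y>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{uniq}]
If $v^k$ solves $(A+r^k,h,x)$ with $r^k\in\MM$, $k=1,2$, then Proposition~\ref{calc}(ii) gives
\begin{equation}\label{dual}
\ip{h(y^1_T)-h(y^2_T)}{\Delta y_T}-\ip{A(v^1)-A(v^2)}{\Delta v}_\M=\ip{r^1-r^2}{\Delta v}_\M ,
\end{equation}
where $\Delta v=v^1-v^2$. Take $r^1=r^2=0$. By \Atwo\ and continuity, $\theta_y\Delta y\equiv0$ and $\theta_Y\Delta Y\equiv0$. Proposition~\ref{calc}(iii) then gives $\theta_y\Delta z=0$ and $\theta_Y\Delta Z=0$. This settles the case $\theta_y\theta_Y>0$ without any Lipschitz condition.

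In general, these identities show that $\Delta v$ solves $(\tilde A,\tilde h,0)$, where
\begin{align*}
\tilde A_t(v)&=A_t(v^2_t+v)-A_t(v^2_t)-(0,0,\theta_yz,\theta_YZ),\\
\tilde h(y)&=h(y^2_T+y)-h(y^2_T)+\theta_yy .
\end{align*}
These maps satisfy \Aone\ with $\ell=0$, $\ell_*=0$, a larger $C$ and the same $\rho$. They satisfy \Atwo\ with the constants $(\theta_y,\theta_Y,\theta_y+\theta_z,\theta_Y+\theta_Z,\alpha+\theta_y,0)$. For these constants the first expression in \eqref{E} is at least $\theta_y^2+\theta_Y^2+\alpha\theta_z$. So \eqref{U} implies that they satisfy \eqref{E}, and Proposition~\ref{apriori} gives $\Delta v=0$.
\end{proof}

\subsection{Existence of Solutions}

\begin{theorem}\label{exist}
Under \Aone, \Atwo\ and \eqref{E}, system \eqref{sys} has a solution $v$. If \Alip\ holds, the solution is unique. In that case, if $v'$ solves $(A+r,h+\xi,x')$ with $r\in\MM$ and $\xi\in L^2_T(H)$, then
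\begin{equation}\label{stab}
[v'-v]\le K\big(\|x'-x\|+\|\xi\|+\|r\|_\M\big).
\end{equation}
\end{theorem}

We use two classical facts about monotone, possibly multivalued, operators on a Hilbert space \cite[Chapter~II]{Br}.
\begin{itemize}
\item[(M1)] (Minty) A monotone operator $\mathcal L$ is maximal if and only if $\varepsilon I+\mathcal L$ is onto for one, and then for every, $\varepsilon>0$.
\item[(M2)] If $\mathcal L$ is maximal monotone, and $\mathcal B$ is monotone, single-valued, everywhere defined and continuous along lines, then $\mathcal L+\mathcal B$ is maximal monotone.
\end{itemize}
Let $\mathcal L$ be the operator on $\mathcal X=\MM\times L^2_T(H)$ whose graph consists of the pairs
\[
\big((v,y_T),(\Gamma,-Y_T)\big),\qquad\text{where $v$ has characteristics $\Gamma$ and $y_0=x$.}
\]

\begin{lemma}\label{max}
The operator $\mathcal L$ is maximal monotone.
\end{lemma}

\begin{proof}
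For two points of the graph, Proposition~\ref{calc}(ii) gives $\ip{\Delta\Gamma}{\Delta v}_\M-\ip{\Delta Y_T}{\Delta y_T}=0$. So $\mathcal L$ is monotone. By (M1), it remains to solve, for given $((\psi,\varphi,\kappa,\phi),\xi)\in\mathcal X$,
\begin{align*}
dy&=(\varphi-Y)\,dt+(\phi-Z)\,dW-z\,\dB,& y_0&=x,\\
dY&=(\psi-y)\,dt+(\kappa-z)\,\dB+Z\,dW,& Y_T&=y_T-\xi .
\end{align*}
This system decouples. By Proposition~\ref{calc}(i), there is $(P,Q)$ with
\[
dP=(P+\psi-\varphi)\,dt+\kappa\,\dB+Q\,dW,\qquad P_T=-\xi .
\]
Put $Z=(Q+\phi)/2$, and let $(y,z)$ solve
\[
dy=(-y-P+\varphi)\,dt+(\phi-Z)\,dW-z\,\dB,\qquad y_0=x .
\]
Then $Y=y+P$ completes a solution.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{exist}]
The map $\mathcal B(v,\zeta)=(-A(v),h(\zeta))$ is defined on all of $\mathcal X$ and is monotone. It is continuous along lines by dominated convergence. Hence $\mathcal L+\mathcal B$ is maximal monotone, by Lemma~\ref{max} and (M2). Its zeros are the pairs $(v,y_T)$ with $v$ a solution of \eqref{sys}.

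For $\varepsilon\in(0,1]$, (M1) provides $\sigma^\varepsilon=(v^\varepsilon,y^\varepsilon_T)$ with $-\varepsilon\sigma^\varepsilon\in(\mathcal L+\mathcal B)\sigma^\varepsilon$. This means that $v^\varepsilon$ solves $(A-\varepsilon I,h+\varepsilon I,x)$. These coefficients satisfy \Aone\ with $C+1$ and the same $\rho,\ell,\ell_*$. They satisfy \Atwo\ with $\beta$ replaced by $\beta'=\frac12\min\{\beta,1\}$, since
\[
\beta\|\Delta h\|^2+\varepsilon\|\Delta y\|^2\ge\beta'\|\Delta h+\varepsilon\Delta y\|^2 .
\]
This replacement preserves \eqref{E}. By Proposition~\ref{apriori}, the family $(\sigma^\varepsilon)$ is bounded, so it converges weakly to some $\sigma$ along a sequence $\varepsilon\to0$. For every $(\sigma',w)$ in the graph of $\mathcal L+\mathcal B$, we have $\ip{w+\varepsilon\sigma^\varepsilon}{\sigma'-\sigma^\varepsilon}_{\mathcal X}\ge0$. In the limit, $\ip{w}{\sigma'-\sigma}_{\mathcal X}\ge0$. Maximality gives $0\in(\mathcal L+\mathcal B)\sigma$, which proves existence.

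Under \Alip, the process $v'-v$ solves the system with initial value $x'-x$ and coefficients $A_t(v_t+\cdot)-A_t(v_t)+r_t$ and $h(y_T+\cdot)-h(y_T)+\xi$. These satisfy \Atwo, and \Aone\ with $\ell_t=\|r_t\|$ and $\ell_*=\|\xi\|$. Proposition~\ref{apriori} gives \eqref{stab}, and with it uniqueness.
\end{proof}

\subsection{Example and Counterexamples}

\begin{example}
Let $\lambda\in\mathbb R$, and let $b:H\to H$ be monotone, continuous and of linear growth, for instance $b(y)=y/|y|^{1/2}$. Consider
\[
\left\{\begin{aligned}
dy_t&=-b(Y_t)\,dt-\big(Z_t+\lambda z_t+\lambda\E[z_t]\big)\,dW_t-z_t\,\dB_t,\\
dY_t&=-b(y_t)\,dt+\big(-z_t+\lambda Z_t+\lambda\E[Z_t]\big)\,\dB_t+Z_t\,dW_t,\\
y_0&=x,\qquad Y_T=y_T-\tfrac12\E[y_T].
\end{aligned}\right.
\]
The terms containing $\lambda$ cancel in \Atwo, which holds with $\theta_z=\theta_Z=1$, $\alpha=\frac12$ and $\theta_y=\theta_Y=\beta=0$. So a solution exists for every $\lambda$, and it is unique if $b$ is Lipschitz. For $|\lambda|\ge\frac12$, neither inequality in \eqref{gamma} holds with $\gamma<\frac12$.
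\end{example}

We now show that \eqref{U} and \eqref{E} are necessary.

\begin{theorem}\label{sharp}
Fix $T>0$, $x=0$, $\rho\ge0$ and admissible constants $\theta_y,\theta_Y,\theta_z,\theta_Z,\alpha,\beta$.
\begin{itemize}
\item[\rm(i)] If \eqref{U} fails and $\dim H\ge4$, there are linear coefficients satisfying \Alip\ and \Atwo\ with these constants for which \eqref{sys} has infinitely many solutions.
\item[\rm(ii)] If \eqref{E} fails and $\dim H\ge2$, there are affine coefficients satisfying \Alip\ and \Atwo\ with these constants for which \eqref{sys} has no solution.
\end{itemize}
These coefficients may be random. They do not depend on the law, and both alternatives in \Alip\ hold.
\end{theorem}

Nonexistence comes from a variant of the principle that monotone operators are locally bounded in the interior of their domain \cite{Ro}, applied to the inverse operator.

\begin{lemma}\label{nosol}
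Assume \Aone\ and \Atwo. Suppose that $v^j$ solves $(A+r^j,h,0)$ for $j\ge1$, with
\[
\sup_j\|r^j\|_\M<\infty,\qquad\sup_j\ip{r^j}{v^j}_\M<\infty,\qquad\|v^j\|_\M\to\infty .
\]
Then $(A+r,h,0)$ has no solution for some $r\in\MM$.
\end{lemma}

\begin{proof}
The uniform boundedness principle gives $r\in\MM$ with $\sup_j\ip{r}{v^j}_\M=+\infty$. If $v$ solved $(A+r,h,0)$, then \eqref{dual} would give $\ip{r-r^j}{v-v^j}_\M\ge0$. This means $\ip{r}{v^j}_\M\le\ip{r-r^j}{v}_\M+\ip{r^j}{v^j}_\M$. The right side is bounded above, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{sharp}]
We take $E_1=E_2=\mathbb R$, and $H=\mathbb C$ or $\mathbb C^2$ regarded as a real space. All our coefficients have the form
\[
A_t(v)=S_tv-(\theta_yy,\theta_YY,\theta_zz,\theta_ZZ),
\]
where $S_t$ is an $\F_t$-measurable, uniformly bounded, skew-adjoint operator on $\HH$. We take $h(y)=2\alpha y$, except in row~8 below, where $\alpha=\beta=0$ and $h(y)=\ii y$. Since $4\alpha\beta\le1$, \Atwo\ holds. The Lipschitz constants of $g$ in $z$ and of $G$ in $Z$ equal $1$ in the rows marked $\rho\ge1$, and $0$ in the others. For larger spaces, extend $S_t$ and the map $y\mapsto\ii y$ by zero on the orthogonal complements.

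The process $X_t=W_t+B_t-B_T$ is $\F_t$-measurable and satisfies $dX=dW+\dB$. In It\^o's formula \cite[Lemma~1.3]{PP}, the two second-order terms have opposite signs and cancel. Thus, for $k\in\mathbb R$,
\begin{equation}\label{wave}
de^{\ii kX_t}=\ii ke^{\ii kX_t}\big(dW_t+\dB_t\big).
\end{equation}

\textbf{Step 1: a process that vanishes at both endpoints.} We use a cascade of frequencies, as in the nonuniqueness examples of Pli\'s and Cohen for the Cauchy problem (see \cite{Ho}). Let $(t_j)_{j\in\mathbb Z}$ increase from $0$ to $T$ with $t_{j+1}-t_j=2^{-|j|}T/3$. Let $\lambda_j$ be the piecewise linear function equal to $1$ at $t_j$ and to $0$ at the other nodes. Put $e_j=(1,0)\in\mathbb C^2$ for even $j$ and $e_j=(0,1)$ for odd $j$, and define
\[
\Psi(t,s)=\sum_{j\in\mathbb Z}4^{-|j|}\lambda_j(t)\exp\big(\ii2^{|j|}s\big)e_j .
\]
On $(t_j,t_{j+1})$ only two terms are present. They are orthogonal and $\lambda_j+\lambda_{j+1}=1$, so
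\[
\tfrac13\,2^{-|j|}\le|\partial_s\Psi|\le1,\qquad|\partial_t\Psi|\le15\cdot2^{-|j|}/T .
\]
Also $\Psi\to0$ uniformly as $t\to0$ or $t\to T$. Put $m_t=\Psi(t,X_t)$ and $w_t=\partial_s\Psi(t,X_t)$. Let $M_t$ be the real linear map that sends $w_t$ to $\partial_t\Psi(t,X_t)$ and vanishes on $w_t^\perp$. Its norm is at most $45/T$. By \eqref{wave},
\[
dm_t=M_tw_t\,dt+w_t\,dW_t+w_t\,\dB_t,\qquad m_0=m_T=0,\qquad m\ne0 .
\]
The equation holds first on compact subsets of $(0,T)$, and then on $[0,T]$ because the integrands are bounded.

\textbf{Step 2: nonuniqueness.} Put $\nu=\pi/(2T)$ and $\bar B_t=B_T-B_{t\vee(T/2)}$. If \eqref{U} fails, one of the following rows applies. Here $H=\mathbb C$ in rows 1 and 2, and $H=\mathbb C^2$ in rows 3 and 4.
\begin{center}\small\renewcommand{\arraystretch}{1.4}
\begin{tabular}{c|l|l|l}
&constants&$S_tv$, in the order $(F,f,G,g)$&solution $(y,Y,z,Z)$\\\hline
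1&$\theta_y=\theta_Y=\alpha=0$&$(-\ii\nu y,\,-\ii\nu Y,\,0,\,0)$&$(\sin\nu t,\,\ii\cos\nu t,\,0,\,0)$\\
2&$\theta_y=\theta_Y=\theta_z=0$&$(0,\,-\frac{2\ii}T\mathbf 1_{t<T/2}Y,\,-\ii z,\,0)$&$\big((\frac{2t}T\wedge1)\bar B_t,\,\ii\bar B_t,\,\mathbf 1_{t>T/2},\,0\big)$\\
3&$\theta_y=\theta_z=0,\ \rho\ge1$&$(0,\,-M_tz,\,Z+M_t^*Y,\,-z)$&$(m,\,0,\,-w,\,0)$\\
4&$\theta_Y=\theta_Z=0,\ \rho\ge1$&$(M_tZ,\,0,\,Z,\,-z-M_t^*y)$&$(0,\,m,\,0,\,w)$
\end{tabular}
\end{center}
In each row, substitution shows that the listed process has characteristics $S_tv_t=A_t(v_t)$, and that $y_0=0$ and $Y_T=0=h(y_T)$. All its real multiples are solutions. This proves (i).

\textbf{Step 3: nonexistence.} In rows 1 and 2, Lemma~\ref{nosol} applies with $v^j=jv$ and $r^j=0$.

For the other cases, choose disjoint open intervals $I_j\subset(0,T)$, $j\ge1$, and nonzero $c_j\in C^1_c(I_j)$ with $0\le c_j\le1$ and $|c_j'|\le1$. Choose $k_j>0$ with $k_j^2\int c_j^2\,dt\to\infty$, and put
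\[
m^j_t=c_j(t)e^{\ii k_jX_t},\qquad w^j_t=\ii k_jm^j_t .
\]
By \eqref{wave}, $dm^j=c_j'e^{\ii k_jX}dt+w^j(dW+\dB)$. Put also $\zeta^j_t=j\mathbf 1_{t>T-T/j}$ and $\bar W^j_t=\int_0^t\zeta^j\,dW$. Then $\|\zeta^j\|_\M^2=jT$ and $\|\bar W^j\|_\M^2=T^2/2$. Consider the following rows, with $H=\mathbb C$.
\begin{center}\small\renewcommand{\arraystretch}{1.4}
\begin{tabular}{c|l|l|l}
&constants&$S_tv$&$v^j$\\\hline
5&$\theta_z=0,\ \rho\ge1$&$(0,\,0,\,Z,\,-z)$&$(m^j,\,0,\,-w^j,\,0)$\\
6&$\theta_Z=0,\ \rho\ge1$&$(0,\,0,\,Z,\,-z)$&$(0,\,m^j,\,0,\,w^j)$\\
7&$\theta_z=\theta_Z=0$&$(0,\,0,\,-\ii z,\,-\ii Z)$&$(m^j,\,\ii m^j,\,-w^j,\,\ii w^j)$\\
8&$\theta_Z=\alpha=\beta=0$&$(0,\,0,\,0,\,-\ii Z)$&$(\bar W^j,\,\ii\bar W^j,\,0,\,\ii\zeta^j)$
\end{tabular}
\end{center}
(Row 8 is a monotone version of a standard singular forward-backward SDE; see \cite[Example~1]{FI}.) In each row, $y^j_0=0$ and $Y^j_T=h(y^j_T)$, and the last two characteristics of $v^j$ are exactly $G(v^j)$ and $g(v^j)$. The processes $y^j,Y^j$ and their drifts are bounded in $\MM(H)$. Hence $v^j$ solves $(A+r^j,h,0)$ for a bounded sequence $r^j=(\psi^j,\varphi^j,0,0)$, and $\ip{r^j}{v^j}_\M$ is bounded. Since $\|v^j\|_\M\to\infty$, Lemma~\ref{nosol} applies.

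It remains to check that no case is missing. If the second part of \eqref{E} fails, row 5 or 6 applies. If the first part fails, then $\alpha\theta_z=0$, and either $\theta_y=\theta_Y=0$ or $\theta_Z=\beta\theta_z=0$. The first alternative gives row 1 or 2. The second gives row 7 if $\theta_z=0$, and row 8 if $\theta_z>0$.
\end{proof}

With coefficients that depend on the law, the same method reaches the constant of \cite{ANG}.

\begin{theorem}\label{half}
Let $H=\mathbb R^2$, $E_1=E_2=\mathbb R$, $x=0$ and $\gamma>1/2$. There are random coefficients satisfying \eqref{gamma} with this $\gamma$, and the other hypotheses in Remark~\ref{rem}(iii) with $\theta_1=0$ and $\theta_2=\alpha=1$, for which \eqref{sys} has no solution.
\end{theorem}

\begin{proof}
Keep the notation of Step 3. Put $\eta_t=-\ii e^{\ii k_jX_t}$ for $t\in I_j$, and $\eta_t=1$ outside $\bigcup_jI_j$. For $\zeta\in L^2(\Omega;\mathbb C)$, let $R_t(\zeta)=\zeta-\eta_t\|\zeta\|$. Since $|\eta_t|=1$, the map $I-R_t$ is $1$-Lipschitz. Equivalently,
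\begin{equation}\label{coco}
\ip{\Delta R_t}{\Delta\zeta}\ge\tfrac12\|\Delta R_t\|^2 .
\end{equation}
For $\varepsilon>0$, take $F=0$, $f=-Y$, $h(y)=y$ and
\[
G_t=Z-\tfrac12R_t(Z+\varepsilon z)-\varepsilon R_t(z),\qquad g_t=-z+\tfrac12R_t(z)-(1+\varepsilon^{-1})Z .
\]
The norms $\|z\|$ and $\|Z+\varepsilon z\|$ are functions of $\PP_v$. They are $\bar w_2$-Lipschitz with constants $1$ and $1+\varepsilon$. So these are McKean-Vlasov coefficients, and pointwise
\[
|\Delta G|\le\tfrac{3\varepsilon}2|\Delta z|+\tfrac{1+3\varepsilon}2\big(|\Delta Z|+\bar w_2\big),\qquad
|\Delta g|\le(1+\varepsilon^{-1})|\Delta Z|+\tfrac12\big(|\Delta z|+\bar w_2\big).
\]
Fix $\varepsilon$ with $(1+\varepsilon)(1+3\varepsilon)^2\le2\gamma$. Young's inequality then gives \eqref{gamma}.

To check monotonicity, let $d_1$ and $d_2$ be the increments of $R_t(Z+\varepsilon z)$ and $R_t(z)$. By \eqref{coco},
\begin{align*}
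-\tfrac12\ip{d_1}{\Delta z}&\le-\tfrac1{4\varepsilon}\|d_1\|^2+\tfrac1{2\varepsilon}\ip{d_1}{\Delta Z}\le\tfrac1{4\varepsilon}\|\Delta Z\|^2,\\
-\varepsilon\ip{d_2}{\Delta z}+\tfrac12\ip{d_2}{\Delta Z}&\le-\tfrac\varepsilon2\|d_2\|^2+\tfrac12\ip{d_2}{\Delta Z}\le\tfrac1{8\varepsilon}\|\Delta Z\|^2 .
\end{align*}
Therefore $\ip{\Delta A_t}{\Delta v}\le-\|\Delta Y\|^2-\|\Delta Z\|^2$.

Finally, take $v^j$ from row 5. Then $Z^j=0$ and $z^j_t=k_jc_j(t)\eta_t$, so $R_t(z^j_t)=R_t(\varepsilon z^j_t)=0$. Thus $G(v^j)=0$ and $g(v^j)=w^j$, and Lemma~\ref{nosol} applies as in Step 3. Adding the resulting $r$ to $A$ preserves all the hypotheses.
\end{proof}

\section{Application to Stochastic Optimal Control}\label{s4}

Let $E_0$ be a separable Hilbert space, and let $\mathcal U_{ad}\subset\MM(E_0)$ be convex. The coefficients $A_t(v,u)$ now depend also on $u\in L^2_t(E_0)$, and are measurable in the sense of Section~\ref{s2}. We minimize
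\[
J(u)=\Phi(v^u,y^u_T,Y^u_0,u)
\]
over $\mathcal U_{ad}$, where $v^u$ solves $(A(\cdot,u),h,x)$. This form includes running, terminal and initial costs that depend on the law.

\medskip
\noindent$(\mathbf A_3)$ The maps $A_t$ and $h$ are $C$-Lipschitz and G\^ateaux differentiable, jointly in their arguments, and $A_\cdot(0,0)\in\MM$. Assumption \Atwo\ and one fixed alternative of \Alip\ hold for all $u$, with constants that are independent of $u$ and satisfy \eqref{E}. The functional $\Phi$ is Fr\'echet differentiable on $\MM\times L^2_T(H)\times L^2_0(H)\times\MM(E_0)$.

\medskip
By Theorem~\ref{exist}, $v^u$ is well defined. Fix $u\in\mathcal U_{ad}$. Write $A_v,A_u,h_y$ for the derivatives along $(v^u,u)$, and $(\Phi_v,\Phi_y,\Phi_Y,\Phi_u)$ for the gradient of $\Phi$ there.

\begin{theorem}[Necessary condition for optimality]
Under $(\mathbf A_3)$, there is a unique $\chi=(p,P,q,Q)\in\MM$ with characteristics $-A_v^*\chi-\Phi_v$ such that
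\[
p_0=-\Phi_Y,\qquad P_T=\Phi_y-h_y^*p_T .
\]
If $u$ is optimal, then $\ip{A_u^*\chi+\Phi_u}{u'-u}_\M\ge0$ for all $u'\in\mathcal U_{ad}$.
\end{theorem}

\begin{proof}
As limits of difference quotients, $(A_v,h_y)$ are measurable and satisfy \Alip\ and \Atwo. Their adjoints are measurable by Pettis' theorem. Let $\iota(p,P,q,Q)=(p,-P,q,-Q)$. The conditions on $\chi$ say that $\iota\chi$ solves
\[
\big(\iota A_v^*\iota+\iota\Phi_v,\ h_y^*-\Phi_y,\ -\Phi_Y\big).
\]
These coefficients satisfy \Atwo\ with the same constants. This is clear except for the terminal condition when $\beta>0$. That condition is equivalent to the operator norm bound $\|2\beta h_y-I\|^2\le1-4\alpha\beta$, which passes to the adjoint. Taking adjoints exchanges the two alternatives in \Alip. Theorem~\ref{exist} therefore gives a unique $\chi$.

The rest is the usual convex variation argument. Let $\delta=u'-u$, and let $\dot v$ solve $(A_v+A_u\delta,h_y,0)$. For $\varepsilon\in(0,1]$, the process $v^u+\varepsilon\dot v$ solves $(A(\cdot,u+\varepsilon\delta)+r^\varepsilon,h+\xi^\varepsilon,x)$, where
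\begin{align*}
r^\varepsilon&=A(v^u,u)+\varepsilon(A_v\dot v+A_u\delta)-A(v^u+\varepsilon\dot v,u+\varepsilon\delta),\\
\xi^\varepsilon&=h(y^u_T)+\varepsilon h_y\dot y_T-h(y^u_T+\varepsilon\dot y_T).
\end{align*}
Differentiability, the Lipschitz bound and dominated convergence give $\|r^\varepsilon\|_\M+\|\xi^\varepsilon\|=o(\varepsilon)$. By \eqref{stab}, $[v^{u+\varepsilon\delta}-v^u-\varepsilon\dot v]=o(\varepsilon)$. If $u$ is optimal, it follows that
\[
0\le\ip{\Phi_v}{\dot v}_\M+\ip{\Phi_y}{\dot y_T}+\ip{\Phi_Y}{\dot Y_0}+\ip{\Phi_u}{\delta}_\M .
\]
Polarizing the last identity of Proposition~\ref{calc}(ii) between $\dot v$ and $\chi$ gives
\[
\ip{\Phi_y}{\dot y_T}+\ip{\Phi_Y}{\dot Y_0}=\ip{A_u\delta}{\chi}_\M-\ip{\Phi_v}{\dot v}_\M .
\]
Substituting this identity proves the claim.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{ARY} S. Ahuja, W. Ren and T.-W. Yang, Forward-backward stochastic differential equations with monotone functionals and mean field games with common noise, arXiv:1611.04680.

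\bibitem{AG} A. Al-Hussein and B. Gherbal, Existence and uniqueness of the solutions of forward-backward doubly stochastic differential equations with Poisson jumps, \emph{Random Oper. Stoch. Equ.} 28 (2020).

\bibitem{ANG} A. Al-Hussein, A. Ninouh and B. Gherbal, McKean-Vlasov forward-backward doubly stochastic differential equations and applications to stochastic control, arXiv preprint, June 2024.

\bibitem{Br} H. Br\'ezis, \emph{Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert}, North-Holland, 1973.

\bibitem{FG} C. Feng and C. Garry, Well-posedness of fully coupled McKean-Vlasov FBSDEs with jumps under full-tuple law dependence, arXiv:2608.23203.

\bibitem{FI} A. Fromm and P. Imkeller, Existence, uniqueness and regularity of decoupling fields to multidimensional fully coupled FBSDEs, arXiv:1310.0499.

\bibitem{Ho} L. H\"ormander, Non-uniqueness for the Cauchy problem, in \emph{Fourier Integral Operators and Partial Differential Equations}, Lecture Notes in Math. 459, Springer, 1975.

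\bibitem{Hu} Y. Hu, On the solution of forward-backward SDEs with monotone and continuous coefficients, \emph{Nonlinear Anal.} 42 (2000), 1--12.

\bibitem{HP} Y. Hu and S. Peng, Solution of forward-backward stochastic differential equations, \emph{Probab. Theory Related Fields} 103 (1995), 273--283.

\bibitem{Me} C. Meynard, Extragradient methods for mean field games of controls and mean field type FBSDEs, arXiv:2602.14621.

\bibitem{PP} E. Pardoux and S. Peng, Backward doubly stochastic differential equations and systems of quasilinear SPDEs, \emph{Probab. Theory Related Fields} 98 (1994), 209--227.

\bibitem{PS} S. Peng and Y. Shi, A type of time-symmetric forward-backward stochastic differential equations, \emph{C. R. Acad. Sci. Paris, Ser. I} 336 (2003), 773--778.

\bibitem{PW} S. Peng and Z. Wu, Fully coupled forward-backward stochastic differential equations and applications to optimal control, \emph{SIAM J. Control Optim.} 37 (1999), 825--843.

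\bibitem{QT} J. Qiu and S. Tang, On backward doubly stochastic differential evolutionary system, arXiv:1309.4152.

\bibitem{Ro} R. T. Rockafellar, Local boundedness of nonlinear, monotone operators, \emph{Michigan Math. J.} 16 (1969), 397--407.

\bibitem{SW} J. Song and M. Wang, On mean-field control problems for backward doubly stochastic systems, \emph{ESAIM Control Optim. Calc. Var.} 30 (2024), article 20.

\bibitem{TY} R. Tian and Z. Yu, Mean-field type FBSDEs under domination-monotonicity conditions and application to LQ problems, arXiv:2203.14654.

\bibitem{Yo} J. Yong, Finding adapted solutions of forward-backward stochastic differential equations: method of continuation, \emph{Probab. Theory Related Fields} 107 (1997), 537--572.

\bibitem{ZSG} Q. Zhu, Y. Shi and X. Gong, Solutions to general forward-backward doubly stochastic differential equations, \emph{Appl. Math. Mech.} 30 (2009), 517--526.

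\end{thebibliography}

\end{document}
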